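\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skw}

\title{On the Exact PID Gain Region for Multivariable Second Order Systems with One-Sided Bounds and Bounded Skew Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Guo showed that a linear PID controller can globally regulate every second order system in $\R^n$ whose unknown force has a known Lipschitz constant. For $n\ge2$, the exact gain regions found since then require either a global Lipschitz bound in the state or symmetric Jacobians. Can both requirements be dropped at once? We show that they can, for input-affine plants with constant symmetric positive definite mass and input matrices. The force is locally Lipschitz, the symmetric parts of its two partial Jacobians are bounded from above only, and their skew-symmetric parts are bounded in norm. We give a closed-form gain region that guarantees global regulation, with exponential convergence on bounded sets of initial states. For $n\ge 2$, no other gains regulate the class. We also find the exact region when a Lipschitz force and a force of size at most proportional to the speed are added. In particular, for $n\ge2$, every PID controller with scalar gains that regulates the original Lipschitz class still does so after arbitrary smooth convex elastic and dissipative potentials are added. The same theorem closes a gap between sufficient and necessary conditions left by Xiang and Zhao.
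\end{abstract}

\section{Introduction}

Most industrial feedback loops are closed by a proportional-integral-derivative (PID) controller, and its three gains are usually chosen from a linear model or from experiments, see \citet{AH06}. The plants themselves are nonlinear and only partly known. One would therefore like to know how large a class of plants a fixed PID controller can handle, and exactly which gains handle it.

The starting point of this paper is Theorem 1 of \citet{ZG16}. It concerns $\ddot x=f(x,\dot x)+u$ in $\R^n$, where $f$ is unknown but has a known global Lipschitz constant. It provides an open unbounded set of gains for which the position converges exponentially to any setpoint from any initial state. For scalar plants, \citet{ZG17} gave further sufficient conditions, and an exact one for forces affine in the velocity. Sufficient conditions for multivariable and non-affine plants were obtained by \citet{ZhG19} and \citet{ZG22}.

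Three recent papers contain the sharpest results known to us. Write $D_1f$ and $D_2f$ for the Jacobians of the force with respect to position and velocity. \citet{Z26} found, for $n\ge2$, the exact region for uniform exponential regulation of non-affine plants in which $D_1f$ and $D_2f$ are bounded in norm. \citet{XZ25} allowed a conservative restoring force of arbitrary growth, with $D_2f$ bounded. Their sufficient and necessary regions differ, and they closed the gap on a subclass. \citet{ZZG26} proved that a single Routh--Hurwitz test is exact for scalar non-affine plants under one-sided bounds. They proved the same for input-affine plants in $\R^n$ when $D_1f$ and $D_2f$ are \emph{symmetric} and bounded from above. They also showed that no scalar or diagonal gains work if either skew-symmetric part is unrestricted.

These results leave out plants that combine superlinear stiffness and damping with nonsymmetric coupling, such as gyroscopic or circulatory forces. The Lipschitz theory excludes the first feature, and the symmetric theory excludes the second. The present paper treats both together, for input-affine plants with constant symmetric mass and input matrices.

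We first assume that the symmetric parts of $D_1f$ and $D_2f$ are bounded from above and that their skew-symmetric parts are bounded. For this class we obtain a closed-form gain region, which is sufficient for every $n$ and necessary for $n\ge2$. We then determine the region, in the same sense, when two further uncertain forces are added: a Lipschitz force, and a force of size at most proportional to the speed. This second theorem contains Theorem 1 of \citet{ZG16} and Theorem 2.7 of \citet{ZZG26}. For $n\ge2$ it also gives the exact region for the class of \citet{XZ25}. It does not contain the non-affine results quoted above, and we show that symmetry of the input matrix cannot be dropped.

The proof multiplies the equation of motion by the velocity minus an exponential average of its future values. This is a noncausal multiplier in the tradition of \citet{OS67} and \citet{ZF68}; see \citet{SK00} for the multivariable theory. The same auxiliary signal, and the potential in \eqref{Pi} below, are used in Lemma 3.2 of \citet{ZZG26} for symmetric Jacobians. We add a sharp estimate of the error caused by the skew-symmetric parts, a sharp estimate of a Lipschitz force against the same multiplier, and a minimax argument showing that this one-parameter family of multipliers reaches every admissible triple of gains.

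Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 lists some open questions. Two lemmas are proved in the Appendix.

\section{Problem Formulation}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|$ for the induced matrix norm. For a square matrix $A$, put
\[
\sym A=\tfrac12(A+A^T),\qquad \skw A=\tfrac12(A-A^T),\qquad A[x]=\langle Ax,x\rangle .
\]
For a real number $c$, put $c_\pm=\max\{\pm c,0\}$.

Consider a body with position $x\in\R^n$ and velocity $v$, subject to an unknown locally Lipschitz force $f(x,v)$ and a control $u$. Given a setpoint $y^*\in\R^n$, let $e=x-y^*$ be the error and let $w$ be the state of the integrator. The PID controlled system is
\begin{equation}\label{sys}
\begin{cases}
\dot w=e,\qquad \dot x=v,\\
M\dot v=f(x,v)+Bu,\\
u=-k_pe-k_iw-k_dv .
\end{cases}
\end{equation}
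The gains $k_p,k_i,k_d$ are real scalars. The mass matrix $M$ and the input matrix $B$ are constant and unknown, and satisfy
\begin{equation}\label{MB}
M=M^T,\quad 0\prec M\preceq I,\qquad B=B^T\succeq I .
\end{equation}
Other known bounds on $M$ and $B$ reduce to these by scaling. The setting of \citet{ZG16} is $M=B=I$ and $w(0)=0$, with the opposite sign convention for the gains. There $f$ belongs to the class $\mathscr F_L$ of maps $\R^{2n}\to\R^n$ with Euclidean Lipschitz constant at most $L$.

We say that the gains \emph{regulate} a class of forces if the following holds for every $f$ in the class, all $M,B$ satisfying \eqref{MB} and every $y^*$: all solutions of \eqref{sys} exist on $[0,\infty)$ and satisfy $e(t)\to0$, $v(t)\to0$. For $k_i\ne0$ we measure the distance from equilibrium by
\[
z=(w-w^*,e,v),\qquad w^*=k_i^{-1}B^{-1}f(y^*,0).
\]
The gains \emph{regulate the class exponentially} if, for every such plant and setpoint and every $R>0$, there are $C,\lambda>0$ with
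\begin{equation}\label{exp}
|z(t)|\le C\exp(-\lambda t)\,|z(0)|\qquad\text{whenever }t\ge0\text{ and }|z(0)|\le R,
\end{equation}
and if $C,\lambda$ can be taken independent of $R$ and $y^*$ when $f$ is globally Lipschitz. In particular, the equilibrium is then globally asymptotically stable. The dependence on $R$ cannot be avoided in general, even for $n=1$ and $f=-x^3$, see Proposition 2.6 of \citet{ZZG26}.

\section{The Main Results}

Fix constants $L_1,L_2,S_1,S_2\ge0$. Let $\mathscr G=\mathscr G(L_1,L_2,S_1,S_2)$ be the class of locally Lipschitz maps $f:\R^{2n}\to\R^n$ such that, almost everywhere,
\begin{equation}\label{G}
\sym D_jf\preceq L_jI,\qquad \|\skw D_jf\|\le S_j,\qquad j=1,2 .
\end{equation}
The constants $L_1,L_2$ bound negative stiffness and negative damping. The constants $S_1,S_2$ bound circulatory and gyroscopic coupling. Positive stiffness and positive damping are unrestricted. Throughout the paper,
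\[
p=k_p-L_1,\qquad q=k_d-L_2 .
\]

\begin{theorem}\label{T1}
Let $\Omega_0$ be the set of gains satisfying
\begin{equation}\label{O0}
p>0,\qquad 0<k_i<q\,\omega_*^2-S_1\omega_*,\qquad\text{where }\ \omega_*=\frac{\sqrt{S_2^2+4p}-S_2}{2}.
\end{equation}
For every $n\ge1$, all gains in $\Omega_0$ regulate $\mathscr G$ exponentially. For $n\ge2$, no gains outside $\Omega_0$ regulate $\mathscr G$.
\end{theorem}

\begin{remark}
Equivalently, the gains lie in $\Omega_0$ exactly when, for some $\omega>0$,
\[
k_i>0,\qquad k_p=L_1+S_2\omega+\omega^2,\qquad k_d>L_2+\frac{S_1}{\omega}+\frac{k_i}{\omega^2}.
\]
Since $\mathscr F_L\subset\mathscr G(L,L,L,L)$, this rule applies to the plants of \citet{ZG16}. For $S_1=S_2=0$, the bound in \eqref{O0} becomes $k_i<(k_p-L_1)(k_d-L_2)$, as in Theorem 2.7 of \citet{ZZG26}. Any fixed gains leave $\Omega_0$ as $S_1\to\infty$ or $S_2\to\infty$, in agreement with their Proposition 2.8. Theorem \ref{T1} settles the whole range between these two extremes.
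\end{remark}

\begin{remark}
Let $n=2$, let $J$ be the rotation by a right angle, and take
\[
f(x,v)=-|x|^2x-|v|v+Jx+Jv .
\]
Both Jacobians are unbounded and nonsymmetric, so none of the results quoted in the Introduction applies. However, $f\in\mathscr G(0,0,1,1)$. With $k_p=6$ and $k_d=1$, this class is regulated exactly when $0<k_i<2$. The Routh--Hurwitz test for the symmetric class would allow $0<k_i<6$.
\end{remark}

We next add two forces on which no structure is imposed. Fix $\ell_1,\ell_2,\ell_3\ge0$. Let $\mathscr H$ be the class of sums $f=f_0+g+h$, where $f_0\in\mathscr G$, the map $h$ is locally Lipschitz, and
\begin{equation}\label{gh}
|g(x,v)-g(x',v')|^2\le\ell_1^2|x-x'|^2+\ell_2^2|v-v'|^2,\qquad |h(x,v)|\le\ell_3|v|
\end{equation}
for all arguments. For example, $h$ may be the force exerted by a bounded nonuniform magnetic field. For $\omega>0$ define
\[
\alpha(\omega)=p-\omega^2-S_2\omega,\qquad
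\beta(\omega)=q\omega-\frac{k_i}{\omega}-S_1,\qquad
\rho(\omega)=\sqrt{\ell_1^2+\ell_2^2\omega^2}+\ell_3\omega .
\]

\begin{theorem}\label{T2}
Let $\Omega$ be the set of gains such that $p,q,k_i>0$ and
\begin{equation}\label{O}
\alpha(\omega)_+^2+\beta(\omega)_+^2>\rho(\omega)^2\qquad\text{for all }\omega>0 .
\end{equation}
The set $\Omega$ is open and unbounded, and the following hold.

\smallskip\noindent
{\rm(i)} For every $n\ge1$, all gains in $\Omega$ regulate $\mathscr H$ exponentially. Moreover, for all $t\geq0$,
\begin{equation}\label{unif}
|e(t)|^2+|v(t)|^2+\int_0^t|v|^2\le C_0\big(|e(0)|^2+|v(0)|^2+|f(x(0),0)-k_iBw(0)|^2\big).
\end{equation}
Here $C_0$ depends only on the gains, the constants defining $\mathscr H$, $\|M^{-1}\|$ and $\|B\|$.

\smallskip\noindent
{\rm(ii)} Let $n\ge2$ and let the gains lie outside $\Omega$. Then there are an affine $f\in\mathscr H$ and a solution of \eqref{sys}, with $M=B=I$, $y^*=0$ and $w(0)=0$, along which $(e,v)$ does not tend to zero.
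\end{theorem}

\begin{remark}\label{R3}
Only a compact interval of frequencies has to be checked. Let $p,q,k_i>0$. Then $\beta$ is increasing with a unique positive zero $\omega_0$, and $\alpha$ is decreasing with the unique positive zero $\omega_*$. Condition \eqref{O} is equivalent to
\begin{equation}\label{Oc}
\omega_0<\omega_*\qquad\text{and}\qquad \alpha^2+\beta^2>\rho^2\ \text{ on }[\omega_0,\omega_*].
\end{equation}
Indeed, \eqref{O} at $\omega_*$ gives $\beta(\omega_*)>0$, and \eqref{Oc} follows. Conversely, \eqref{Oc} gives $\alpha(\omega_0)>\rho(\omega_0)$ and $\beta(\omega_*)>\rho(\omega_*)$. Since $\alpha-\rho$ is decreasing and $(\beta-\rho)/\omega$ is increasing, \eqref{O} then holds for $\omega<\omega_0$ and for $\omega>\omega_*$ as well.
\end{remark}

The first corollary returns to the class of \citet{ZG16}.

\begin{corollary}\label{C1}
For $n\ge2$ and $L\geq 0$, the following are equivalent.

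\smallskip\noindent
{\rm(a)} The gains regulate $\mathscr F_L$ in the special case $M=B=I$, $w(0)=0$.

\smallskip\noindent
{\rm(b)} The gains are positive, $k_i<k_pk_d$, and
\[
(k_p-\omega^2)^2+(k_d\omega-k_i/\omega)^2>L^2(1+\omega^2)\qquad\text{whenever }k_i/k_d\le\omega^2\le k_p .
\]
{\rm(c)} The gains exponentially regulate $\mathscr F_L+\mathscr G(0,0,0,0)$.

\smallskip\noindent
The class in {\rm(c)} contains every force $g(x,v)-\nabla U(x)-\nabla W(v)$ with $g\in\mathscr F_L$ and $U,W$ convex and $C^2$. The implication {\rm(b)}$\Rightarrow${\rm(c)} also holds for $n=1$.
\end{corollary}

\begin{remark}
The equivalence of (a) and (b) is a small-gain statement of a familiar kind, see \citet{HP86}. The new part is (c): convex elastic and dissipative potentials of any growth rate require no change of gains. The gain set of \citet{ZG16} does not depend on $n$. By their theorem it satisfies (a) for $n=2$, and hence (b). Those same gains therefore regulate the larger class in (c), in every dimension.
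\end{remark}

The second corollary concerns the class of \citet{XZ25}. It consists of the $C^1$ maps $f$ such that $\sym D_1f\preceq L_1I$ and $\|D_2f\|\le\ell$ everywhere, and $D_1f(x,0)$ is symmetric for all $x$. Their plants have $M=I$ and $B=bI$, and we normalize the known lower bound on $b$ to one.

\begin{corollary}\label{C2}
For $n\ge2$, the gains regulate this class if and only if $p>0$, $0<k_i<pk_d$, and
\[
(p-\omega^2)^2+(k_d\omega-k_i/\omega)^2>\ell^2\omega^2\qquad\text{whenever }k_i/k_d\le\omega^2\le p .
\]
The condition is already necessary for $M=B=I$ and $w(0)=0$.
\end{corollary}

For example, take $p=\ell=1$ and $k_d=2$. The sufficient condition of \citet{XZ25} is $0<k_i<(2-\sqrt3)^2\approx0.07$, and their necessary condition is $0<k_i<1$. Evaluating Corollary \ref{C2} numerically puts the true threshold at about $0.64$.

Since bounded skew-symmetric parts are harmless in the Jacobians, one may ask whether a small one can be allowed in $B$. Our last result shows that it cannot. In particular, the input condition $\sym(\partial f/\partial u)\succeq I$ of \citet{Z26} cannot be combined with one-sided bounds when $n\geq2$.

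\begin{proposition}\label{P1}
Let $M=I$, and let $B$ be any nonsymmetric matrix with $\sym B\succ0$. For all real $k_p,k_i,k_d$, there are an affine $f\in\mathscr G(0,0,0,0)$ and a solution of \eqref{sys}, with $y^*=0$ and $w(0)=0$, along which $(e,v)$ does not tend to zero.
\end{proposition}

\section{Proofs of the Main Results}

\noindent\textbf{Proof of Theorem \ref{T2}:}
For $a,X,Y\ge0$ put
\begin{equation}\label{F}
\begin{split}
F(a;X,Y)={}&(ap-k_i)X^2+(q-a)Y^2-(S_1+aS_2)XY\\
&-\Big(\sqrt{\ell_1^2X^2+\ell_2^2Y^2}+\ell_3Y\Big)\sqrt{a^2X^2+Y^2}.
\end{split}
\end{equation}
By Lemma A in the Appendix, gains with $p,q,k_i>0$ lie in $\Omega$ if and only if there are $a,\delta>0$ such that
\begin{equation}\label{coer}
F(a;X,Y)\ge\delta(a^2X^2+Y^2)\qquad\text{for all }X,Y\ge0 .
\end{equation}
With $\delta/2$ in place of $\delta$, this inequality survives small changes of the gains. For $a=\delta=1$ and fixed $k_i>0$, it holds for all large $p$ and $q$. Hence $\Omega$ is open and unbounded.

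We prove (i) in Steps 1--6 and (ii) in Step 7. For (i), fix gains in $\Omega$ and $a,\delta$ as in \eqref{coer}. Taking $Y=0$ shows that $ap>k_i$. The class $\mathscr H$ is invariant under translations of $x$, so we may assume $y^*=0$ and $x=e$. Write $f=f_0+g+h$ and set
\[
\phi(e,v)=L_1e+L_2v-f_0(e,v),\qquad P=k_pB-L_1I,\qquad Q=k_dB-L_2I .
\]
Then, almost everywhere,
\begin{equation}\label{phi}
\sym D_j\phi\succeq0,\qquad\|\skw D_j\phi\|\le S_j ,\qquad j=1,2,
\end{equation}
and the equation of motion becomes
\begin{equation}\label{eom}
M\dot v+Qv+Pe+k_iBw+\phi(e,v)=g(e,v)+h(e,v).
\end{equation}
Since $k_d>0$ and $ak_p-k_i\ge ap-k_i>0$, condition \eqref{MB} gives
\begin{equation}\label{PQ}
Q-aM\succeq(q-a)I,\qquad aP-k_iB\succeq(ap-k_i)I .
\end{equation}

\medskip\noindent\emph{Step 1: the multiplier.}
Fix a solution and times $0\le s<T$ in its interval of existence. A subscript $s$ or $T$ denotes the value at that time. In Steps 1--4 only, redefine $e$ and $v$ outside $[s,T]$ by
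\[
(e,v)=(e_s,0)\ \text{ for }t<s,\qquad (e,v)=(e_T,0)\ \text{ for }t>T .
\]
Then $e$ is Lipschitz on $\R$ and $\dot e=v$ almost everywhere. Let $\|\cdot\|_2$ be the norm of $L^2(\R)$. For a bounded measurable function $\psi$, define its future and past averages by
\begin{equation}\label{avg}
\psi^\pm(t)=\int_0^\infty a\exp(-a\tau)\,\psi(t\pm\tau)\,d\tau .
\end{equation}
Put
\[
\nu=v^+,\qquad \xi=e^+,\qquad \eta=v-\nu,\qquad X=\|\nu\|_2/a,\qquad Y=\|\eta\|_2 .
\]
Differentiation and integration by parts give
\begin{equation}\label{rel}
\dot\nu=-a\eta,\qquad \xi=e+\nu/a,\qquad \dot\xi=\nu .
\end{equation}
For $t>T$ we have $\nu=\eta=0$, and also $\nu_T=0$. For $t<s$ we have $\nu=-\eta=\exp(a(t-s))\nu_s$.

If $A$ is symmetric, then $\langle A\nu,\eta\rangle=-\frac1{2a}\frac{d}{dt}A[\nu]$ has integral zero over $\R$. Hence
\begin{equation}\label{orth}
\int_\R\langle Av,\eta\rangle=\int_\R A[\eta],\qquad
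\int_\R\langle Av,\nu\rangle=\int_\R A[\nu],\qquad
\int_s^T|v|^2=a^2X^2+Y^2 .
\end{equation}
We shall take the inner product of \eqref{eom} with $\eta$ and integrate over $[s,T]$.

\medskip\noindent\emph{Step 2: the linear terms.}
On $(s,T)$ we have $\dot v=\dot\eta-a\eta$, and $\eta$ has the end values $v_s-\nu_s$ and $v_T$. Also $a\int_{-\infty}^sM[\eta]=\frac12M[\nu_s]$. Therefore
\[
\int_s^T\langle M\dot v,\eta\rangle=\tfrac12M[v_T]-\tfrac12M[v_s]+\langle Mv_s,\nu_s\rangle-a\int_\R M[\eta].
\]
By \eqref{orth}, $\int_s^T\langle Qv,\eta\rangle=\int_\R Q[\eta]$. Substituting $\eta=-\dot\nu/a$ and integrating by parts, we get
\begin{align*}
\int_s^T\langle Pe,\eta\rangle&=\frac1a\langle Pe_s,\nu_s\rangle+\frac1a\int_\R P[\nu],\\
\int_s^T\langle Bw,\eta\rangle&=\frac1a\langle Bw_s,\nu_s\rangle+\frac1a\int_s^T\langle Be,\nu\rangle .
\end{align*}
To evaluate the last integral, note that $\langle Be,\nu\rangle=\frac12\frac d{dt}B[\xi]-\frac1aB[\nu]$ by \eqref{rel}. The function $\xi$ has the limits $e_s$ and $e_T$ at $-\infty$ and $+\infty$. Integrating over $\R$ and subtracting the part $t<s$ gives
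\[
\int_s^T\langle Be,\nu\rangle=\tfrac12B[e_T]-\tfrac12B[e_s]-\frac1a\int_\R B[\nu]-\frac1a\langle Be_s,\nu_s\rangle .
\]
Define
\[
E=\frac12M[v]+\frac{k_i}{2a}B[e],\qquad m=Mv+\frac1a(Pe+k_iBw)-\frac{k_i}{a^2}Be .
\]
Adding the four linear terms and using \eqref{PQ}, we obtain
\begin{equation}\label{lin}
\int_s^T\langle M\dot v+Qv+Pe+k_iBw,\eta\rangle\ge E_T-E_s+\langle m_s,\nu_s\rangle+(ap-k_i)X^2+(q-a)Y^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the force of arbitrary growth.}
We claim that
\begin{equation}\label{non}
\int_s^T\langle\phi(e,v),\eta\rangle\ge\frac1a\langle\phi(e_s,0),\nu_s\rangle-(S_1+aS_2)XY .
\end{equation}
The proof will not use the equation of motion. The conditions \eqref{phi} are convex, so they hold everywhere for the mollifications of $\phi$. These converge to $\phi$ locally uniformly. Keeping the curve $(e,v)$ fixed, we may therefore assume that $\phi$ is smooth.

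For $\xi,\nu\in\R^n$ and $0\le\theta\le1$, let $\gamma_\theta=(\xi-\theta\nu/a,\ \theta\nu)$, and define
\begin{equation}\label{Pi}
\Pi(\xi,\nu)=\int_0^1\langle\phi(\gamma_\theta),\nu\rangle\,d\theta,\qquad
N_\theta=D_2\phi(\gamma_\theta)-\frac1aD_1\phi(\gamma_\theta).
\end{equation}
Differentiating under the integral sign gives
\[
\langle\nabla_\xi\Pi,\nu\rangle=\int_0^1D_1\phi(\gamma_\theta)[\nu]\,d\theta\ge0,\qquad
\nabla_\nu\Pi=\int_0^1\big(\phi(\gamma_\theta)+\theta N_\theta^T\nu\big)\,d\theta .
\]
On the other hand,
\[
\phi(\gamma_1)=\int_0^1\frac d{d\theta}\big(\theta\phi(\gamma_\theta)\big)\,d\theta=\int_0^1\big(\phi(\gamma_\theta)+\theta N_\theta\nu\big)\,d\theta .
\]
When we subtract, the symmetric part of $N_\theta$, for which no bound is available, cancels. Thus
\begin{equation}\label{curl}
\phi(\gamma_1)=\nabla_\nu\Pi+K\nu,\qquad K=\int_0^12\theta\,\skw N_\theta\,d\theta,\qquad\|K\|\le S_2+\frac{S_1}a .
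\end{equation}

Now evaluate along $(\xi(t),\nu(t))$. By \eqref{rel}, $\gamma_1=(e,\nu)$ and
\[
\dot\Pi=\langle\nabla_\xi\Pi,\nu\rangle-a\langle\nabla_\nu\Pi,\eta\rangle\ge-a\langle\nabla_\nu\Pi,\eta\rangle .
\]
By \eqref{phi}, $\phi$ is a monotone map in each of its two arguments. Since $\eta=v-\nu$, it follows that
\[
\langle\phi(e,v),\eta\rangle\ge\langle\phi(e,\nu),\eta\rangle\ge-\frac1a\dot\Pi-\Big(S_2+\frac{S_1}a\Big)|\nu||\eta| .
\]
We integrate over $[s,T]$ and use $\int|\nu||\eta|\le aXY$. At time $T$ we have $\Pi=0$, because $\nu_T=0$. At time $s$, monotonicity in each argument gives
\[
\Pi(\xi_s,\nu_s)=\int_0^1\Big\langle\phi\Big(e_s+\frac{1-\theta}a\nu_s,\ \theta\nu_s\Big),\nu_s\Big\rangle\,d\theta\ge\langle\phi(e_s,0),\nu_s\rangle .
\]
This proves \eqref{non}.

\medskip\noindent\emph{Step 4: the forces $g$ and $h$.}
Let $G(t)=g(e(t),v(t))$ for $t\in\R$. By Fubini's theorem,
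\[
\int_s^T\langle G,\eta\rangle-\frac1a\langle g(e_s,0),\nu_s\rangle=\int_\R\langle G,v-v^+\rangle=\int_\R\langle G-G^-,v\rangle .
\]
Lemma B in the Appendix expresses both $\|\psi-\psi^+\|_2^2$ and $\|\psi-\psi^-\|_2^2$ as the same average of squared increments of $\psi$. We apply it to $G$, bound the increments of $G$ by \eqref{gh}, and then apply it to $e$ and $v$. This gives
\[
\|G-G^-\|_2^2\le\ell_1^2\|e-e^+\|_2^2+\ell_2^2\|v-v^+\|_2^2=\ell_1^2X^2+\ell_2^2Y^2 .
\]
Also $\int_s^T\langle h(e,v),\eta\rangle\le\ell_3\|v\|_2Y$. Hence, by \eqref{orth},
\begin{equation}\label{lip}
\int_s^T\langle g+h,\eta\rangle\le\frac1a\langle g(e_s,0),\nu_s\rangle+\Big(\sqrt{\ell_1^2X^2+\ell_2^2Y^2}+\ell_3Y\Big)\sqrt{a^2X^2+Y^2}.
\end{equation}

\medskip\noindent\emph{Step 5: the basic estimate.}
Insert \eqref{lin}, \eqref{non} and \eqref{lip} into \eqref{eom}. Since $h(e,0)=0$, we have $g(e,0)-\phi(e,0)=f(e,0)-L_1e$. The result is
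\[
E_T+F(a;X,Y)\le E_s+\langle b_s,\nu_s\rangle,
\]
where
\[
b=\frac1a\big(f(e,0)-k_iBw-k_pBe\big)+\frac{k_i}{a^2}Be-Mv .
\]
By \eqref{coer} and \eqref{orth}, $F(a;X,Y)\ge\delta\int_s^T|v|^2$. The Cauchy--Schwarz inequality in \eqref{avg} gives $|\nu_s|^2\le\frac a2\int_s^T|v|^2$. Young's inequality now yields
\begin{equation}\label{basic}
E_T+\frac\delta2\int_s^T|v|^2\le E_s+\frac a{4\delta}|b_s|^2 .
\end{equation}
This estimate involves only the original solution. With $s=0$ it gives \eqref{unif} on the interval of existence. Thus $e$ and $v$ are bounded and $w$ grows at most linearly, so the solution exists for all $t\ge0$.

\medskip\noindent\emph{Step 6: exponential convergence.}
Let $|z(0)|\le R$. By \eqref{unif}, $(e,v)$ stays in a ball about the origin that is the same for all such solutions, and $f$ is Lipschitz on this ball. Below, $c$ denotes constants that depend only on this Lipschitz constant, the gains, $a$, $\delta$, $M$ and $B$. With $\tilde w=w-w^*$, the equation of motion reads
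\begin{equation}\label{red}
M\dot v+k_iB\tilde w=r,\qquad r=f(e,v)-f(0,0)-B(k_pe+k_dv).
\end{equation}
Here $|r|\le c(|e|+|v|)$. Likewise $|b|\le c|z|$, so \eqref{basic} gives
\begin{equation}\label{ev}
|e_T|^2+|v_T|^2+\int_s^T|v|^2\le c|z_s|^2\qquad(0\le s\le T).
\end{equation}
Integrating \eqref{red} over $[T,T+1]$ and using \eqref{ev} gives $|\int_T^{T+1}\tilde w|\le c|z_s|$. This integral differs from $\tilde w_T$ by at most $\max_{[T,T+1]}|e|$. Hence
\begin{equation}\label{stab}
|z_T|\le c|z_s|\qquad(0\le s\le T).
\end{equation}

Next, integration by parts gives the two identities
\begin{align*}
\int_s^T|e|^2&=\langle e,\tilde w\rangle\Big|_s^T-\int_s^T\langle v,\tilde w\rangle,\\
k_i\int_s^TB[\tilde w]&=-\langle Mv,\tilde w\rangle\Big|_s^T+\int_s^T\langle Mv,e\rangle+\int_s^T\langle r,\tilde w\rangle .
\end{align*}
Let $I_e=\int_s^T|e|^2$ and $I_w=\int_s^T|\tilde w|^2$. By \eqref{ev}, \eqref{stab} and Young's inequality, these identities imply
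\[
I_e\le c|z_s|^2+c|z_s|\sqrt{I_w},\qquad I_w\le c|z_s|^2+cI_e .
\]
It follows that $I_e+I_w\le c|z_s|^2$, and so $\int_s^T|z|^2\le c|z_s|^2$. Applying \eqref{stab} from each intermediate time, we find
\[
(T-s)|z_T|^2\le c\int_s^T|z|^2\le c|z_s|^2 .
\]
Hence there is $\tau>0$, depending only on the constants $c$, such that $|z(s+\tau)|\le\frac12|z(s)|$ for all $s\geq0$. Together with \eqref{stab}, this proves \eqref{exp}. If $f$ is globally Lipschitz, the constants $c$ do not depend on $R$ or $y^*$. Part (i) is proved.

\medskip\noindent\emph{Step 7: necessity.}
Let $n\ge2$, $M=B=I$ and $y^*=0$. If $k_i=0$, take for $f$ a nonzero constant vector. Then $(e,v)\to0$ would force $\dot v$ to converge to that vector, which is impossible.

Assume $k_i\ne0$. Adding the constant $-k_iw(0)$ to $f$ and starting the integrator at zero leaves $e$ and $v$ unchanged, and $\mathscr H$ is closed under adding constants. It therefore suffices to find a linear $f\in\mathscr H$ and a nonconvergent solution with arbitrary $w(0)$.

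For $f=L_1x+L_2v$, each coordinate of $w$ solves the linear equation with characteristic polynomial $\lambda^3+q\lambda^2+p\lambda+k_i$. Zero is not a root. If this polynomial is not Hurwitz, there is thus a solution for which $e=\dot w$ does not tend to zero.

If the polynomial is Hurwitz, then $p,q,k_i>0$. Since the gains lie outside $\Omega$, condition \eqref{O} fails at some $\omega>0$. Evaluate $\alpha,\beta,\rho$ at this $\omega$, and choose $\kappa\in\mathbb C$ with
\[
|\kappa|\le1,\qquad \alpha_++\ii\beta_+=\kappa\rho .
\]
Identify the first two coordinates of $\R^n$ with $\mathbb C$. Multiplication by $\zeta\in\mathbb C$ is a real linear map with symmetric part $(\operatorname{Re}\zeta)I$ and with skew-symmetric part of norm $|\operatorname{Im}\zeta|$. On these coordinates define
\begin{equation}\label{bad}
\begin{gathered}
f_0=(L_1-\alpha_-+\ii S_1)\,x+(L_2-\beta_-/\omega-\ii S_2)\,v,\\
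g=\kappa\,\frac{\ell_1^2x-\ii\omega\ell_2^2v}{\sqrt{\ell_1^2+\ell_2^2\omega^2}},\qquad h=-\ii\kappa\ell_3v,
\end{gathered}
\end{equation}
with $g=0$ if $\ell_1=\ell_2=0$. Let the remaining components of all three maps be zero. Then $f_0\in\mathscr G$, and \eqref{gh} holds by the Cauchy--Schwarz inequality. For $e=\exp(\ii\omega t)$, $v=\ii\omega e$ and $w=e/(\ii\omega)$, we compute
\[
\dot v-u-f_0=\big(\alpha+\alpha_-+\ii(\beta+\beta_-)\big)e=\kappa\rho\,e=g+h .
\]
So \eqref{sys} has a periodic solution with $|e|\equiv1$. This proves (ii). \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{T1}:}
Take $\ell_1=\ell_2=\ell_3=0$. Then $g$ is constant and $h=0$, so $\mathscr H=\mathscr G$ and $\rho\equiv0$. By Remark \ref{R3}, $\Omega$ is given by $p,q,k_i>0$ and $\omega_0<\omega_*$. The last inequality means $\beta(\omega_*)>0$, that is, $k_i<q\omega_*^2-S_1\omega_*$. Since \eqref{O0} implies $q>0$, we have $\Omega=\Omega_0$, and Theorem \ref{T2} applies. \qed

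\bigskip\noindent\textbf{Proof of Corollary \ref{C1}:}
Take $L_1=L_2=S_1=S_2=\ell_3=0$ and $\ell_1=\ell_2=L$. Then $\mathscr H$ is the class in (c), and $\omega_0^2=k_i/k_d$, $\omega_*^2=k_p$. By Remark \ref{R3}, condition (b) describes $\Omega$. Hence (b) implies (c) for every $n$, and (c) clearly implies (a).

Suppose that (b) fails. If $\lambda^3+k_d\lambda^2+k_p\lambda+k_i$ is not Hurwitz, Step 7 gives a constant force that is not regulated. Otherwise the gains are positive and $k_i<k_pk_d$, so \eqref{O} fails at some $\omega\in[\omega_0,\omega_*]$. There $\alpha_-=\beta_-=0$, and hence $f_0=h=0$ in \eqref{bad}. In both cases the force belongs to $\mathscr F_L$, so (a) fails.

Finally, $-\nabla U(x)-\nabla W(v)$ lies in $\mathscr G(0,0,0,0)$, because the Hessian of a convex $C^2$ function is symmetric and positive semidefinite. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{C2}:}
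Put $f_0(x,v)=f(x,0)$ and $h=f-f_0$. Then $f_0\in\mathscr G(L_1,0,0,0)$ and $|h(x,v)|\le\ell|v|$. The class is therefore contained in $\mathscr H$ with $L_2=S_1=S_2=\ell_1=\ell_2=0$ and $\ell_3=\ell$. By Remark \ref{R3}, the stated condition describes $\Omega$, and so it is sufficient.

Suppose that the condition fails. If $\lambda^3+k_d\lambda^2+p\lambda+k_i$ is not Hurwitz, Step 7 gives an unregulated force that equals $0$ or $L_1x$ up to a constant. Otherwise \eqref{O} fails at some $\omega\in[\omega_0,\omega_*]$. Then \eqref{bad} reduces to $L_1x-\ii\kappa\ell v$ on the first two coordinates, again up to a constant. All these forces belong to the class. \qed

\bigskip\noindent\textbf{Proof of Proposition \ref{P1}:}
The case $k_i=0$ is handled as in Step 7. For $k_i\ne0$, we may again allow arbitrary $w(0)$, by adding the constant $-k_iBw(0)$ to $f$. Put $A=\sym B$ and $f=-\sigma^2Av$ with $\sigma>0$. The characteristic polynomial of the closed loop is
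\[
\chi_\sigma(\lambda)=\det\big(\lambda^3I+\sigma^2\lambda^2A+(k_d\lambda^2+k_p\lambda+k_i)B\big).
\]
As $\sigma\to\infty$, the polynomial $\chi_\sigma(\mu/\sigma)$ converges to $\det(\mu^2A+k_iB)$, locally uniformly in $\mu\in\mathbb C$.

The matrix $A^{-1}B$ is similar to $I+A^{-1/2}(\skw B)A^{-1/2}$. It therefore has an eigenvalue $1+\ii\varepsilon$ with $\varepsilon\ne0$ real. Both square roots of the nonreal number $-k_i(1+\ii\varepsilon)$ are zeros of the limit polynomial, and one of them has positive real part. By Rouch\'e's theorem, $\chi_\sigma$ has a zero with positive real part for large $\sigma$. The real or the imaginary part of the corresponding exponential solution has unbounded error. \qed

\section{Conclusions}

For second order plants with constant symmetric mass and input matrices, the Lipschitz condition in the theorem of \citet{ZG16} can be replaced by upper bounds on the symmetric parts of the Jacobians and norm bounds on their skew-symmetric parts. For $n\ge2$ we have found all scalar PID gains that regulate this class, with or without the additional forces in \eqref{gh}. In each case, gains that regulate the affine members of the class regulate all of it.

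Several questions remain. We do not know whether the linear test stays exact when the skew-symmetric parts may grow together with the stiffness or the damping. The larger class in Corollary \ref{C1} is defined by a decomposition of the force, and it would be useful to know whether a pointwise decomposition of its Jacobian is enough for the same gains. Matrix gains and time-varying references are not treated here.

\section{Appendix}

\noindent\textbf{Lemma A.} \emph{Let $p,q,k_i>0$. Then \eqref{O} holds if and only if \eqref{coer} holds for some $a,\delta>0$.}

\medskip\noindent\textbf{Proof of Lemma A:}
The function $F$ is homogeneous of degree two in $(X,Y)$, and for $\omega>0$,
\begin{equation}\label{Fw}
F(a;1,\omega)=a\,\alpha(\omega)+\omega\,\beta(\omega)-\rho(\omega)\sqrt{a^2+\omega^2}.
\end{equation}
Since $a\alpha+\omega\beta\le\sqrt{a^2+\omega^2}\sqrt{\alpha_+^2+\beta_+^2}$, condition \eqref{coer} implies \eqref{O}.

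Now assume \eqref{O}. We first show that for each nonzero pair $X,Y\ge0$ there is some $a\ge0$ with $F(a;X,Y)>0$. For $(X,Y)=(1,\omega)$ with $\omega>0$, we use \eqref{Fw} and distinguish three cases.

Case 1: $\alpha>0$ and $\beta>0$. The choice $a=\omega\alpha/\beta$ gives $F=\sqrt{a^2+\omega^2}\,(\sqrt{\alpha^2+\beta^2}-\rho)>0$.

Case 2: $\alpha\le0$. Then $\beta>\rho$ by \eqref{O}, and $a=0$ works.

Case 3: $\beta\le0$. Then $\alpha>\rho$ by \eqref{O}, and every large $a$ works.

The directions $(1,0)$ and $(0,1)$ remain. Applying \eqref{O} at the zero $\omega_0$ of $\beta$ and at the zero $\omega_*$ of $\alpha$ gives
\[
p>\alpha(\omega_0)>\rho(\omega_0)\ge\ell_1,\qquad q\omega_*>\beta(\omega_*)>\rho(\omega_*)\ge(\ell_2+\ell_3)\omega_* .
\]
Hence $F(a;1,0)=a(p-\ell_1)-k_i>0$ for large $a$, and $F(0;0,1)=q-\ell_2-\ell_3>0$.

We next show that one value of $a$ serves all directions. Let
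\[
\Phi(a,\theta)=F\big(a;\sqrt{1-\theta},\sqrt\theta\big),\qquad a\ge0,\quad0\le\theta\le1 .
\]
This function is continuous. By the preceding argument and the compactness of $[0,1]$, there is $\bar a<\infty$ with
\[
\min_{0\le\theta\le1}\ \max_{0\le a\le\bar a}\Phi(a,\theta)>0 .
\]
The function $\Phi$ is concave in $a$, because $\sqrt{a^2X^2+Y^2}$ is convex in $a$. It is also convex in $\theta$. Indeed, the first two terms of \eqref{F} are affine in $\theta$. Each subtracted term is a nonnegative multiple of the geometric mean of two nonnegative affine functions of $\theta$, and such a mean is concave.

The minimax theorem states that the maximum and the minimum can be interchanged for a continuous concave--convex function on a product of compact convex sets, see \citet{S58}. So there is $a\in[0,\bar a]$ with $\min_\theta\Phi(a,\theta)>0$. Since $\Phi(0,0)=-k_i<0$, this $a$ is positive. Inequality \eqref{coer} follows by homogeneity. \qed

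\bigskip\noindent\textbf{Lemma B.} \emph{Let $a>0$, and let $\psi:\R\to\R^n$ be bounded, measurable, and constant on each of $(-\infty,s)$ and $(T,\infty)$. With the notation \eqref{avg},}
\[
\|\psi-\psi^+\|_2^2=\|\psi-\psi^-\|_2^2=\frac12\int_0^\infty a\exp(-a\tau)\,\|\psi(\cdot+\tau)-\psi\|_2^2\,d\tau .
\]

\noindent\textbf{Proof of Lemma B:}
Let $V=(|\psi|^2)^+-|\psi^+|^2$. Both $V$ and $\psi-\psi^+$ vanish for $t>T$ and decay exponentially as $t\to-\infty$. For any bounded measurable $\varphi$, the derivative of $\varphi^+$ is $a(\varphi^+-\varphi)$ almost everywhere. It follows that
\[
\dot V=a\big(V-|\psi-\psi^+|^2\big),
\]
and therefore $\int_\R V=\|\psi-\psi^+\|_2^2$. Expanding the square gives
\[
\int_0^\infty a\exp(-a\tau)\,|\psi(t+\tau)-\psi(t)|^2\,d\tau=|\psi(t)-\psi^+(t)|^2+V(t).
\]
Integration over $t\in\R$ proves the formula for $\psi^+$. Reversing time exchanges the two averages and leaves the right-hand side of the lemma unchanged, which proves it for $\psi^-$. \qed

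\end{document}
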